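# Elementary Proofs for the Domination Classification of Clique, Cut and Satisfiability Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin, Vainshtein and Yeo showed that `max clique`, `max independent set` and `min vertex cover` are $\mathcal{DOM}$-hard unless P=NP, whereas `max cut` and, for fixed $k$, `weighted max` $k$-`SAT` are $\mathcal{DOM}$-easy. We give simpler proofs of both halves of this classification. For the hard problems, one graph construction and one count replace Håstad's inapproximability theorem, so that only the NP-hardness of computing the clique number is needed. The easy problems follow from a one-line inequality, which uses neither $k$-wise independent sample spaces nor hypercontractivity.

*Keywords:* Domination ratio; Maximum clique; Maximum satisfiability; Elementary reductions

## 1 Introduction

The domination ratio, due to Glover and Punnen [7], measures a heuristic by the share of feasible solutions that it is guaranteed to match or beat. Gutin, Vainshtein and Yeo [9] call a combinatorial optimization (CO) problem $\mathcal{DOM}$-easy if an inverse polynomial share can be guaranteed in polynomial time, and $\mathcal{DOM}$-hard otherwise. Their main result has two halves:

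* unless P=NP, `max clique`, `max independent set` and `min vertex cover` are $\mathcal{DOM}$-hard ([9], Theorem 3.1 and Corollary 3.2);
* `max cut` and, for each fixed $k$, `weighted max` $k$-`SAT` are $\mathcal{DOM}$-easy ([9], Theorems 4.2 and 4.3).

We prove both halves in full. The only outside result we need is Karp's theorem that computing the clique number of a graph is NP-hard [12].

The proof of the first half in [9] is short on the page, but it invokes Håstad's theorem on approximating cliques [10], and hence the theory of probabilistically checkable proofs. We know of no earlier proof that avoids this theory. In Section 3 we show that it is not needed: a good domination ratio on a suitable blow-up of a graph $G$ reveals the *exact* clique number of $G$. Unless P=NP, the argument excludes even the ratio $2^{-N^{1-\epsilon}}$ on graphs with $N$ vertices, for every fixed $0<\epsilon<1$. (The method of [9] also reaches this bound if it is supplied with Zuckerman's inapproximability theorem [14].)

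Blowing up vertices so that optimal solutions outnumber all others is a familiar device in approximate counting; see Sinclair [13] and Dyer, Goldberg, Greenhill and Jerrum [5]. So is cloning vertices in order to change their weight; see, e.g., [11]. Our construction applies one of these operations after the other. Related hardness results concern the average size of an independent set [6], and dominance guarantees in which infeasible solutions are counted too [3].

For the second half, [9] gives two separate proofs. One estimates cuts of each size and applies the DeMoivre–Laplace theorem. The other uses an algebraic construction of small $k$-wise independent sample spaces. Alon, Gutin and Krivelevich [1] later treated both problems by expanding the objective function as a polynomial and bounding its fourth moment, using hypercontractivity in the general case. In Section 4 we keep their expansion and the standard method of conditional expectations [2], but replace the moment estimates by a single inequality. It is a one-sided form of the uncertainty principle of Donoho and Stark [4], and its proof adapts the usual proof of that principle. (See [8] for a related use of uncertainty on the cube.)

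The classification does not prescribe the polynomial in the domination ratio, and we do not optimize it. With $n$ vertices or variables and $m$ clauses, we obtain $1/(n(n-1))$ for `max cut` and $1/(2\min\{2^km,n^k\})$ for `weighted max` $k$-`SAT`. The proofs in [9] give $\Omega(1/n)$ and $\Omega(1/n^{\lfloor k/2\rfloor})$, and those in [1] give constants. Our gain in this half is thus in the proof, not in the rate.

## 2 Terminology and Notation

We follow the definitions of [9]. Algorithms are deterministic and return feasible solutions, of which each instance has finitely many. A solution $x$ *dominates* a solution $y$ if $y$ is not better than $x$. The *domination ratio* $\mathrm{domr}(\mathcal A,n)$ of an algorithm $\mathcal A$ is the minimum, over instances of size $n$, of the fraction of feasible solutions dominated by the output of $\mathcal A$. A problem is $\mathcal{DOM}$-*easy* if there are a polynomial time algorithm $\mathcal A$ and a polynomial $p$ with $\mathrm{domr}(\mathcal A,n)\ge 1/p(n)$ for all $n$. Otherwise it is $\mathcal{DOM}$-*hard*.

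The size of a graph is its number of vertices. The feasible solutions of `max clique` are all cliques, including the empty one. (Omitting it would only decrease the fraction bounded in (1) below.) As in [9], the feasible solutions of `max cut` are all $2^n$ ordered bipartitions of the vertex set. Weights are rational.

For $S\subseteq\{1,\ldots,n\}$ and $x\in\{-1,1\}^n$, put $x_S=\prod_{i\in S}x_i$. Probabilities and expectations refer to a uniformly random $x$. By independence of the coordinates, $\mathbf E[x_Sx_T]$ is 1 if $S=T$ and 0 otherwise.

## 3 $\mathcal{DOM}$-hard Problems

The idea is to build from $G$ a graph in which almost every clique is so large that it must come from a maximum clique of $G$.

**Theorem 3.1** *Let $0<\epsilon<1$. Unless P=NP, no polynomial time algorithm $\mathcal A$ for* `max clique` *satisfies $\mathrm{domr}(\mathcal A,N)\ge 2^{-N^{1-\epsilon}}$ for all large $N$. In particular,* `max clique` *is $\mathcal{DOM}$-hard unless P=NP.*

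**Proof:** Let $G$ have $n\geq 1$ vertices and clique number $\omega$. Put $a=\lceil 2/\epsilon\rceil$, $s=n^a$ and $t=6n$. Give each vertex of $G$ its own $s$ *cells*, each consisting of $t$ new vertices. Join two new vertices if they lie in different cells whose owners are equal or adjacent in $G$. The resulting graph $H$ has $N=6n^{a+2}$ vertices and is constructed in polynomial time.

The cliques of $H$ are exactly the sets obtained by taking a clique $K$ of $G$ and choosing at most one vertex from each of its $s|K|$ cells. Thus every clique of $H$ has at most $\omega s$ vertices, and $H$ has at least $(t+1)^{\omega s}$ cliques.

Call a clique of $H$ *small* if it has at most $(\omega-1)s$ vertices. Each $K$ yields at most $\binom{\omega s}{s}(t+1)^{(\omega-1)s}$ small cliques. Indeed, if $|K|<\omega$, then $K$ has at most $(\omega-1)s$ cells, and if $|K|=\omega$, then a small clique must miss some $s$ of its $\omega s$ cells. There are at most $2^n$ choices of $K$, so the fraction of cliques of $H$ that are small is at most

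$$
\frac{2^n\binom{\omega s}{s}}{(t+1)^s}\le 2^n\left(\frac{e\omega}{6n}\right)^s\le 2^{n-s}. \tag{1}
$$

Suppose that $\mathcal A$ exists, and let $C$ be its output on $H$. Since $(a+2)(1-\epsilon)<a$ and $a>1$, we have $2^{n-s}<2^{-N^{1-\epsilon}}$ for large $n$. A small clique dominates only small cliques, so for such $n$ the clique $C$ is not small. Hence $\omega=\lceil |C|/s\rceil$. Handling the finitely many remaining graphs by exhaustive search, we compute the clique number in polynomial time, and so P=NP. □

The independent sets of a graph are the cliques of its complement, and its vertex covers are the complements of its independent sets. Both bijections preserve the ranking of solutions from best to worst, which gives the next statement.

**Corollary 3.2** *Theorem 3.1 also holds for* `max independent set` *and* `min vertex cover`. *In particular, both problems are $\mathcal{DOM}$-hard unless P=NP.*

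## 4 $\mathcal{DOM}$-easy Problems

Consider the problem of maximizing, over $x\in\{-1,1\}^n$, a polynomial

$$
f(x)=\mu+\sum_{S\in\mathcal F}c_Sx_S,
$$

where $\mathcal F$ is a family of at most $M$ nonempty sets and $M\ge1$. Notice that $\mu$ is the average value of $f$.

**Lemma 4.1** *Every point at which $f$ is at least $\mu$ dominates at least a $1/(2M)$ fraction of $\{-1,1\}^n$. Given the list of terms of $f$, with rational coefficients, such a point can be found in polynomial time.*

**Proof:** For the first claim we may assume that $f$ is not constant. Let $c_T$ be a coefficient of largest absolute value $c>0$ among the $c_S$. Everywhere on the cube, $\mu-f\le Mc$ and $0\le c-c_Tx_T\le 2c$. Therefore

$$
c^2=\mathbf E\big[(\mu-f)(c-c_Tx_T)\big]\le Mc\cdot 2c\cdot\Pr(f<\mu),
$$

that is, $\Pr(f<\mu)\ge 1/(2M)$.

For the second claim, fix $x_1,\ldots,x_n$ in turn, collecting like terms after each substitution. Give $x_i$ the sign of the current coefficient of the monomial $x_i$, and either sign if that coefficient is zero. The constant term never decreases. It starts at $\mu$ and ends at $f(x)$. All numbers that occur are signed sums of the original coefficients, so the running time is polynomial. □

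In `max cut` we are given weights $w_{ij}$ on the edges of a complete graph with $n\ge2$ vertices, and seek a bipartition for which the edges between the two parts have the largest total weight.

**Theorem 4.2** `max cut` *has a polynomial time algorithm of domination ratio at least $1/(n(n-1))$, and hence is $\mathcal{DOM}$-easy.*

**Proof:** The cut encoded by $x\in\{-1,1\}^n$ has weight $\sum_{i<j}w_{ij}(1-x_ix_j)/2$. Apply Lemma 4.1 with $M=\binom n2$. □

In `weighted max` $k$-`SAT` we are given $m\geq 1$ weighted clauses on $n$ variables, each clause having at most $k$ literals, and seek an assignment maximizing the weight of the satisfied clauses. Encode `true` by $1$ and `false` by $-1$, so that each literal has the form $\pm x_j$. The objective function is then

$$
f(x)=\sum_{i=1}^m w_i\Big(1-\prod_{\ell\in C_i}\frac{1-\ell}{2}\Big),
$$

where $w_i$ is the weight of the clause $C_i$. Expand the products, using $x_j^2=1$. For fixed $k$ this takes polynomial time. Each clause contributes at most $2^k$ monomials, and there are at most $n^k$ nonconstant monomials of degree at most $k$ altogether. Lemma 4.1 thus applies with $M=\min\{2^km,n^k\}$, and we obtain:

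**Theorem 4.3** *For each fixed $k$,* `weighted max` $k$-`SAT` *has a polynomial time algorithm of domination ratio at least $1/(2\min\{2^km,n^k\})$, and hence is $\mathcal{DOM}$-easy.*

## 5 Further Research

It is asked in [9] whether `weighted max SAT`, with clauses of unbounded length, is $\mathcal{DOM}$-easy. Our argument does not decide this, since a long clause has exponentially many monomials. Nor can Lemma 4.1 be improved by more than a factor of 2. For $f=-\prod_{i=1}^n(1+x_i)$ we have $\mu=-1$ and $M=2^n-1$, while $\Pr(f\le\mu)=1/(M+1)$.

A remark in [9] extends the hardness of `max clique` to maximum induced subgraph problems for certain hereditary properties, again by way of an inapproximability theorem. We have not treated that extension, and it would be interesting to derive it from NP-hardness alone.

## References

[1] N. Alon, G. Gutin and M. Krivelevich, Algorithms with large domination ratio. *J. Algorithms* **50** (2004) 118–131.

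[2] N. Alon and J.H. Spencer, *The Probabilistic Method*, 2nd edition, Wiley, New York, 2000.

[3] D. Berend, S.S. Skiena and Y. Twitto, Combinatorial dominance guarantees for problems with infeasible solutions. *ACM Trans. Algorithms* **5** (2008), Article 8.

[4] D.L. Donoho and P.B. Stark, Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **49** (1989) 906–931.

[5] M. Dyer, L.A. Goldberg, C. Greenhill and M. Jerrum, The relative complexity of approximate counting problems. *Algorithmica* **38** (2004) 471–500.

[6] A. Galanis, D. Štefankovič and E. Vigoda, The complexity of approximating averages on bounded-degree graphs. arXiv:2004.09238, 2020.

[7] F. Glover and A. Punnen, The traveling salesman problem: New solvable cases and linkages with the development of approximation algorithms. *J. Oper. Res. Soc.* **48** (1997) 502–510.

[8] T. Gur and O. Tamuz, Testing Booleanity and the uncertainty principle. arXiv:1204.0944, 2012.

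[9] G. Gutin, A. Vainshtein and A. Yeo, Domination analysis of combinatorial optimization problems. *Discrete Appl. Math.* **129** (2003) 513–520.

[10] J. Håstad, Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica* **182** (1999) 105–142.

[11] C. Hoffmann, Exponential time complexity of weighted counting of independent sets. arXiv:1007.1146, 2010.

[12] R.M. Karp, Reducibility among combinatorial problems. In *Complexity of Computer Computations* (R.E. Miller and J.W. Thatcher, eds.), Plenum, New York, 1972, 85–103.

[13] A. Sinclair, *Algorithms for Random Generation and Counting: A Markov Chain Approach*, Birkhäuser, Boston, 1993.

[14] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* **3** (2007) 103–128.
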